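\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pna}{\mathcal{P}_{\mathrm{na}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\push}{_{\#}}
\newcommand{\ep}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\defeq}{\coloneqq}
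\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Unif}{Unif}

\title{Universal Approximation by Pushforwards and the\\ Topological Dimension of the Input Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pushforward model sends a probability measure $\mu$ to $G(\mu,\cdot)\push\mu$, where $G$ is jointly continuous. Measure-theoretic transformers have this form. Furuya, Nelsen, and Cole proved that such models approximate every continuous measure-to-measure operator on a compact family $K$ satisfying a uniform level set condition, and they asked for the minimal hypothesis on $K$. We give a necessary and sufficient one. Our main theorem states that the best uniform error for any given operator does not change when one deletes every point near which $K$ is atomless and weakly infinite-dimensional in the sense of Alexandroff. Universality holds exactly when the remaining set satisfies an approximate level set condition. In particular, for finite-dimensional families and their countable unions, the absence of atoms is the only requirement. In that case a generic function satisfies the uniform level set condition, and the models approximate every continuous family of input--output couplings. The topological class is optimal. For measures on $\R^d$ with $d\ge2$, every strongly infinite-dimensional compact metric space has an atomless copy that is not universal, a universal copy that violates the uniform level set condition, and a copy that satisfies this condition but on which couplings cannot be approximated. The approximation results on compact families carry over to transformers.
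\end{abstract}

\section{Introduction}

Bayesian updating, filtering, and mean-field evolution all take a probability distribution and return another one. A transformer treats such a task by moving each token according to a rule that depends on the distribution of all tokens. At the level of measures it computes $\mu\mapsto G(\mu,\cdot)\push\mu$ for a jointly continuous map $G$.

Such a \emph{pushforward model} cannot divide an atom, so universal approximation requires atomless inputs. \citet[Theorem~3.6]{FNC} proved universal approximation on a Wasserstein-compact family $K$ under a stronger hypothesis, the \emph{uniform level set condition}. It asks for a continuous real function $\varphi(\mu,x)$ such that no $\mu\in K$ charges a level set of $\varphi(\mu,\cdot)$. They constructed $\varphi$ for atomless measures on the line, for dominated families, and for certain families of injective curves. They left open whether the condition is necessary, and what the weakest hypothesis is.
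\begin{tcolorbox}
\centering
\textbf{On which compact families of input measures are pushforward models universal, and when are atoms the only obstruction?}
\end{tcolorbox}

The answer involves the dimension of $K$ \emph{as a topological space}. The relevant class is that of Alexandroff's weakly infinite-dimensional spaces, which contains all finite-dimensional spaces and their countable unions. We prove that on any compact atomless family in this class, the uniform level set condition holds for a dense $G_\delta$ set of functions $\varphi$. Nothing is assumed about densities or supports.

For a general compact family, we remove all points having an atomless, weakly infinite-dimensional compact neighborhood, and we call the rest the \emph{core}. We show that every operator has the same best approximation error on $K$ as on its core. Universality is then equivalent to a relaxed level set condition on the core alone. We also show that weak infinite-dimensionality cannot be replaced by any weaker topological property, and that the uniform level set condition is not necessary when $d\ge2$.

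\paragraph{Related work.}
\citet{FdHP} proved that transformers approximate continuous in-context maps on compact token domains, and \citet{GRR} studied interpolation of finitely many pairs of measures. \citet{LS} obtain exact transport representations of operators that do not split the atoms of empirical measures. Their hypotheses concern the operator, while ours concern its domain. \citet{Wang} approximate measure-valued maps by assigning weights to a fixed finite output support, which is a different model class.

The closest work is that of \citet{FNC}. Its sequel \citep{CNF} treats sampled inputs from dominated sub-Gaussian families. We borrow two devices from the first paper: detecting atoms through the mass that a product measure puts on the diagonal, and distributing mass among finitely many targets by means of a smoothed distribution function. Our Proposition~\ref{prop:als} is a modest variation on that construction. The main new ingredient is the construction of scalarizations in Theorem~\ref{thm:generic}.

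For one atomless source measure, couplings induced by continuous maps are dense among all couplings; see \citet[Proposition~2.2]{BL}. \citet{BP} select almost optimal plans continuously in a parameter. \citet{Popova} selects almost optimal Monge maps, with exact marginals and a weaker form of continuity, when the source varies continuously in total variation. In our coupling results the sources vary only in the Wasserstein topology and may be mutually singular.

Our methods have topological precedents. For an open map with suitably large fibers over a $C$-space, \citet{LR} and \citet{GV} construct continuous functions that are nonconstant on every fiber. An example of \citet{Dra} shows that the base must be restricted. Every $C$-space is weakly infinite-dimensional. Property $C$ gives access to arbitrary open covers and to the selection theorem of \citet{Usp}, whereas we have to work with covers by two sets. Our counterexamples use the coincidence property behind the universal maps of \citet{Hol}. The partitions with thin walls in Appendix~\ref{app:coupling} follow the idea of the small boundary property, as formulated for compact sets of measures by \citet{EN}.

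\paragraph{Contributions.}
\begin{enumerate}[label={(C\arabic*)},leftmargin=*]
\item \textbf{A necessary and sufficient condition.}
For every compact $K$ and every continuous operator, the best error on $K$ equals the best error on the core. The family is universal if and only if its core satisfies the approximate level set condition (Theorem~\ref{thm:main}). This strictly extends Theorem~3.6 of \citet{FNC}.

\item \textbf{The exact topological range in which atoms are the only obstruction.}
On weakly infinite-dimensional compact families, atomlessness implies the uniform level set condition and the approximation of couplings (Theorems~\ref{thm:generic} and~\ref{thm:main}). On every other compact metric space, atomlessness, universality, the uniform level set condition, and the approximation of couplings are four different properties of its copies when $d\ge2$ (Theorem~\ref{thm:obstruction} and Corollary~\ref{cor:dichotomy}).

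\item \textbf{Transformers.}
The error identity and the characterization hold for transformers (Theorem~\ref{thm:transformer}). On atomless weakly infinite-dimensional families, the approximating transformer can also be made almost optimal as a transport map (Corollary~\ref{cor:ot}).
\end{enumerate}

\paragraph{Notation.}
Fix $p\in[1,\infty)$ and $d,d'\in\N$. The space $\cP(\Omega)$ of Borel probability measures on $\Omega$ and its subset $\Pna(\Omega)$ of atomless measures carry the weak topology. The space $\cP_p(\R^d)$ of measures with finite $p$-th moment carries the Wasserstein distance $\sfW_p$. A measure outside this space is at distance $+\infty$ from it. A \emph{compact family} is a compact subset of $\cP_p(\R^d)$. We write $|\cdot|$ for the Euclidean norm, the length of a subset of $\R$, or the total mass of a measure, and $|\cdot|_\infty$ for the maximum norm. Continuous maps form the space $\cC$, and bounded ones form the Banach space $\cC_b$. For a map $G$ and a set $A$ on a product space, $G_\mu\defeq G(\mu,\cdot)$ and $A_\mu\defeq\{x:(\mu,x)\in A\}$.

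\section{The approximation problem and its obstructions}\label{sec:problem}

This section introduces the properties to be compared and shows that they differ on large families.

\subsection{Four properties of an input family}

For a compact family $K$ and $F\in\cC(K,\cP_p(\R^{d'}))$, the best uniform error is
\[
\cE_K(F)\defeq\inf_{G\in\cC(K\times\R^d,\R^{d'})}\ \sup_{\mu\in K}\ \sfW_p\bigl((G_\mu)\push\mu,F(\mu)\bigr).
\]
We use the same symbol when $F$ is restricted to a subfamily, and we put $\cE_\emptyset(F)\defeq0$.

Given measures $(\eta_\theta)_{\theta\in\Theta}$, we call a continuous map $\Phi(\theta,x)$ \emph{diffuse} if $(\Phi_\theta)\push\eta_\theta$ is atomless for every $\theta$. For a family $K$, this refers to $\Theta=K$ and $\eta_\mu=\mu$. Consider the following properties of a compact family.
\begin{itemize}[leftmargin=3em]
\item[(N)] \emph{No atoms:} $K\subset\Pna(\R^d)$.
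\item[(U)] \emph{Universality:} $\cE_K(F)=0$ for every $F\in\cC(K,\cP_p(\R^{d'}))$.
\item[(L)] \emph{Uniform level set condition:} some $\varphi\in\cC(K\times\R^d,\R)$ satisfies
\begin{equation}\label{eq:uls}
\lim_{r\downarrow0}\ \sup_{\mu\in K}\ \sup_{t\in\R}\ \mu\bigl(|\varphi_\mu-t|\le r\bigr)=0.
\end{equation}
\item[(M)] \emph{Density of Monge couplings:} if $\Gamma\in\cC(K,\cP_p(\R^d\times\R^{d'}))$ and each $\Gamma(\mu)$ has first marginal $\mu$, then for every $\ep>0$ there is $G\in\cC_b(K\times\R^d,\R^{d'})$ with
\[
\sup_{\mu\in K}\sfW_p\bigl((\id,G_\mu)\push\mu,\Gamma(\mu)\bigr)<\ep.
\]
\end{itemize}
A function satisfies \eqref{eq:uls} exactly when it is diffuse; see \citet[Remark~A.3]{FNC} or Lemma~\ref{lem:collision}(d). The main theorem of that paper is (L)$\Rightarrow$(U). Property (M) prescribes the joint law of an input sample and its image. It gives (U) on taking $\Gamma(\mu)=\mu\otimes F(\mu)$.

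\subsection{Obstructions caused by strong infinite-dimensionality}

\begin{definition}\label{def:wid}
A separable metric space $X$ is \emph{weakly infinite-dimensional} if, for every sequence of open covers $X=U_{i,0}\cup U_{i,1}$, $i\in\N$, there are open sets $V_{i,j}\subset U_{i,j}$ such that
\[
V_{i,0}\cap V_{i,1}=\emptyset\quad\text{for every }i,\qquad\text{and}\qquad X=\bigcup_{i,j}V_{i,j}.
\]
Otherwise $X$ is \emph{strongly infinite-dimensional}.
\end{definition}

This is the covering form of Alexandroff's definition \citep{Eng,Fed}. Despite the name, finite-dimensional spaces are weakly infinite-dimensional. The class is stable under closed subspaces and countable unions (Lemma~\ref{lem:wid}). The Hilbert cube is strongly infinite-dimensional.

\begin{theorem}\label{thm:obstruction}
Let $d\ge2$ and let $X$ be a strongly infinite-dimensional compact metric space. There are topological embeddings $\iota_1,\iota_2,\iota_3\colon X\to\Pna([0,3]^d)$ with the following properties.
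\begin{enumerate}[label={\upshape(\roman*)}]
\item The family $\iota_1(X)$ fails {\upshape(U)}. The constant operator $F\equiv\frac12(\delta_{-e_1}+\delta_{e_1})$ has $\cE_{\iota_1(X)}(F)\ge1/16$.
\item The family $\iota_2(X)$ satisfies {\upshape(U)} and fails {\upshape(L)}.
\item The family $\iota_3(X)$ satisfies {\upshape(L)} and fails {\upshape(M)}.
\end{enumerate}
Moreover, if $X_0\subset X$ is closed and $X\setminus X_0$ contains a strongly infinite-dimensional compact set, then $\iota_1$ can be chosen so that $\iota_1(X_0)$ satisfies {\upshape(L)}.
\end{theorem}

Appendix~\ref{app:obstruction} contains the proof. All three examples use the same mechanism. Level sets of a nonconstant function on a square are large enough to carry atomless measures. Over a strongly infinite-dimensional space, a coincidence argument produces an input measure that charges a level set of the function assigned to that same measure.

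\section{Universal approximation beyond the uniform level set condition}\label{sec:main}

We now show that, in the absence of atoms, strong infinite-dimensionality is the only source of difficulty.

\subsection{The approximate level set condition and the core}

\begin{definition}\label{def:als}
A compact family $K$ satisfies the \emph{approximate level set condition} if for every $\ep>0$ there is $\varphi\in\cC(K\times\R^d,\R)$ such that $\mu(\varphi_\mu=t)<\ep$ for all $\mu\in K$ and $t\in\R$.
\end{definition}

Here $\varphi$ may depend on $\ep$. The condition follows from (L), and it implies (N) because every atom lies in a level set. The empty family satisfies it.

\begin{definition}\label{def:core}
The \emph{core} of a compact family $K$, written $\core(K)$, is the set of $\mu\in K$ that have no weakly infinite-dimensional compact neighborhood in $K$ consisting of atomless measures.
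\end{definition}

The core is closed. By Lemma~\ref{lem:wid}, every compact subset of $K\setminus\core(K)$ is atomless and weakly infinite-dimensional. If $K$ is atomless, its core depends only on its topology.

\begin{example}[Families with finitely many parameters]\label{ex:param}
Let $\Theta\subset\R^n$ be compact, and let $\theta\mapsto\mu_\theta\in\cP_p(\R^d)$ be H\"older continuous with atomless values. The image has finite Hausdorff dimension, hence finite topological dimension \citep[Chapter~VII]{HW}, so its core is empty. This applies to atomless laws $\mu_\theta=(g_\theta)\push\rho$ whenever $\theta\mapsto g_\theta\in L^p(\rho)$ is H\"older continuous. The supports may be fractal, cross themselves, or change dimension with $\theta$. A compact family that is a countable union of such families also has empty core.
\end{example}

\begin{example}[Enlarging a family]\label{ex:mixed}
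Let $K=K_0\cup K_1$ be compact. Suppose that $K_0$ is compact and satisfies (L), for instance a compact set of densities, and that $K_1$ is a countable union of families from Example~\ref{ex:param}. Then $\core(K)\subset K_0$, so the core satisfies the approximate level set condition.
\end{example}

\subsection{Main results}

The first result supplies scalarizations. We state it for parametrized measures because its proof is an induction on the dimension of the sample space.

\begin{theorem}\label{thm:generic}
Let $\Theta$ be a weakly infinite-dimensional compact metric space, and let $\theta\mapsto\eta_\theta\in\Pna(\R^m)$ be weakly continuous. Then the diffuse functions form a dense $G_\delta$ subset of $\cC_b(\Theta\times\R^m,\R)$.
\end{theorem}

\begin{proof}[Sketch of proof]
The details are in Appendix~\ref{app:generic}. Consider first maps into $\R^k$, where $k\le m\le2k$. We measure atoms by the probability that two independent samples have the same image. Perturb a Lipschitz map by a small, steep sawtooth, either in the first $k$ coordinates or in the last $k$. The two perturbed maps together are finite-to-one, so their collision events are almost disjoint. For each $\theta$, one of the two choices therefore halves the bound on the collision probability. This gives a cover of $\Theta$ by two open sets.

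We repeat the construction at a sequence of scales, arranging that each sawtooth works whatever is added at the other scales. Definition~\ref{def:wid} then lets us combine the choices continuously, and Baire's theorem gives diffuse maps into $\R^k$. Lowering the dimension repeatedly leads to scalar functions.
\end{proof}

The dependence on $\theta$ cannot be dropped, even when $\Theta$ is a Cantor set (Remark~\ref{rem:cantor}). The next two propositions relate scalarizations to approximation. They are proved in Appendices~\ref{app:als} and~\ref{app:coupling}.

\begin{proposition}\label{prop:als}
A compact family satisfies {\upshape(U)} if and only if it satisfies the approximate level set condition.
\end{proposition}

\begin{proposition}\label{prop:coupling}
A compact family $K$ satisfies {\upshape(M)} if and only if the diffuse functions are dense in $\cC_b(K\times\R^d,\R)$.
\end{proposition}

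Thus neither property depends on $d'$, and every compact family obeys
\begin{equation}\label{eq:chain}
\mathrm{(M)}\ \Longrightarrow\ \mathrm{(L)}\ \Longrightarrow\ \mathrm{(U)}\ \Longrightarrow\ \mathrm{(N)}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $K\subset\cP_p(\R^d)$ be compact.
\begin{enumerate}[label={\upshape(\alph*)}]
\item If $K$ is weakly infinite-dimensional, then {\upshape(M)}, {\upshape(L)}, {\upshape(U)}, and {\upshape(N)} are equivalent.
\item In general, every $F\in\cC(K,\cP_p(\R^{d'}))$ satisfies
\[
\cE_K(F)=\cE_{\core(K)}(F).
\]
\item The family $K$ is universal if and only if $\core(K)$ satisfies the approximate level set condition.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Part (a) combines Theorem~\ref{thm:generic} with Proposition~\ref{prop:coupling}. For (b), a model $G^0$ that is accurate on the core remains accurate nearby. It cannot simply be averaged with a model that is accurate elsewhere, since averaging two maps does not average their output laws. We interpolate at the level of couplings, passing from $(\id,G^0_\mu)\push\mu$ to $\mu\otimes F(\mu)$ as $\mu$ leaves the core. Away from the core, part (a) approximates these couplings by a map $G^1$. Where the interpolation has not yet begun, $G^1_\mu$ is close to $G^0_\mu$ in $L^p(\mu)$, so the two maps can be joined there. Part (c) follows from (b) and Proposition~\ref{prop:als}. Appendix~\ref{app:main} gives the full argument.
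\end{proof}

Theorems~\ref{thm:obstruction} and~\ref{thm:main}(a) immediately give a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $d\ge2$, let $X$ be a compact metric space, and fix any one of the three implications in \eqref{eq:chain}. Its converse holds for all $K\subset\cP_p(\R^d)$ homeomorphic to $X$ if and only if $X$ is weakly infinite-dimensional.
\end{corollary}

\begin{remark}[Minimality of the core]
Let $d\ge2$, let $K$ be atomless, and let $K_0\subset K$ be a closed set that omits a point of the core. A small compact neighborhood of that point is strongly infinite-dimensional and misses $K_0$. By the last assertion of Theorem~\ref{thm:obstruction}, the pair $(K,K_0)$ has an atomless homeomorphic copy in which the smaller family is universal and the larger is not. So no smaller closed set determined by the topology can replace the core in Theorem~\ref{thm:main}.
\end{remark}

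Genericity also lets us go beyond compact families; see Appendix~\ref{app:noncompact}.

\begin{corollary}\label{cor:noncompact}
Let $K\subset\cP_p(\R^d)$ be a countable union of atomless, weakly infinite-dimensional compact families. For every $F\in\cC(K,\cP_p(\R^{d'}))$ and $\ep>0$, there is $G\in\cC(K\times\R^d,\R^{d'})$ with $\sup_{\mu\in K}\sfW_p((G_\mu)\push\mu,F(\mu))<\ep$.
\end{corollary}

\section{Applications to transformers}\label{sec:transformers}

We turn from general continuous maps $G$ to attention architectures.

\subsection{Self-attention}

We use the architecture of \citet[Section~4.1]{FNC}. An attention layer is a map
\[
(\mu,x)\mapsto x+\sum_{h=1}^H W^h\,
\frac{\int e^{\langle Q^hx,K^hy\rangle}V^hy\,\mu(dy)}{\int e^{\langle Q^hx,K^hy\rangle}\,\mu(dy)}
\]
with matrices $W^h,Q^h,K^h,V^h$. A transformer alternates such layers with token-wise multilayer perceptrons. Each layer receives the current token and the pushforward of $\mu$ under the preceding layers. Let $\mathcal T$ be the set of transformers that are defined and continuous on all of $\cP_p(\R^d)\times\R^d$ and take values in $\R^{d'}$.

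\begin{theorem}\label{thm:transformer}
For every compact family $K$ and every $F\in\cC(K,\cP_p(\R^{d'}))$,
\[
\inf_{\sfT\in\mathcal T}\ \sup_{\mu\in K}\sfW_p\bigl((\sfT_\mu)\push\mu,F(\mu)\bigr)=\cE_{\core(K)}(F).
\]
Hence $\mathcal T$ is universal on $K$ if and only if $\core(K)$ satisfies the approximate level set condition. If $K$ is atomless and weakly infinite-dimensional, the map in {\upshape(M)} can be taken in $\mathcal T$.
\end{theorem}

Control of the coupling also controls how far the tokens move.

\begin{corollary}\label{cor:ot}
Let $K$ be an atomless, weakly infinite-dimensional compact family, and let $d'=d$. For every $F\in\cC(K,\cP_p(\R^d))$ and $\ep>0$, there is $\sfT\in\mathcal T$ such that, for all $\mu\in K$,
\[
\sfW_p\bigl((\sfT_\mu)\push\mu,F(\mu)\bigr)<\ep
\qquad\text{and}\qquad
\|\sfT_\mu-\id\|_{L^p(\mu)}<\sfW_p\bigl(\mu,F(\mu)\bigr)+\ep.
\]
\end{corollary}

\subsection{Varying source measures}

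In cross-attention, the measure being transported can differ from the context. \citet[Corollary~4.6]{FNC} treat this case under a level set hypothesis on the sources. That hypothesis is automatic for atomless sources over a weakly infinite-dimensional family.

\begin{corollary}\label{cor:cross}
Let $K$ be a weakly infinite-dimensional compact family, possibly containing atomic measures. Let $\eta\in\cC(K,\cP_p(\R^m))$ have atomless values. For every $F\in\cC(K,\cP_p(\R^{d'}))$ and $\ep>0$, there is $G\in\cC(K\times\R^m,\R^{d'})$ with $\sup_{\mu\in K}\sfW_p((G_\mu)\push\eta(\mu),F(\mu))<\ep$.
\end{corollary}

The three results of this section are proved in Appendix~\ref{app:transformers}.

\section{Conclusion}

The approximation error of pushforward models is determined by the points at which the input family accumulates atomic measures or is locally strongly infinite-dimensional. Elsewhere, every continuous family of couplings can be approximated. This yields a necessary and sufficient condition for universality, which for $d\ge2$ is strictly weaker than the uniform level set condition.

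Two limitations remain. On the core itself, the criterion still asks for the existence of scalarizations, and a more geometric test would be useful there. Also, the arguments rely on compactness and Baire category, so they give no bound on the size of the transformer.

\subsection*{AI use statement}
The results, proofs, and text of this paper were produced by an AI system.

\appendix

\section{Auxiliary results}\label{app:aux}

This appendix collects standard facts in the form in which they are used.

\begin{lemma}\label{lem:wid}
Among separable metric spaces, weak infinite-dimensionality passes to closed subspaces and to countable unions of subspaces. Finite-dimensional spaces have this property.
\end{lemma}

\begin{proof}
For a closed subspace $A\subset X$, add $X\setminus A$ to every member of the given covers of $A$, apply the definition in $X$, and restrict to $A$.

Let $X=\bigcup_nX_n$ with each $X_n$ weakly infinite-dimensional. Split $\N$ into infinite sets $N_n$. The covers with $i\in N_n$ yield disjoint pairs of relatively open sets $V'_{i,j}\subset U_{i,j}\cap X_n$ that together cover $X_n$. With the convention $\dist(\cdot,\emptyset)=\infty$, the sets
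\[
V_{i,j}\defeq U_{i,j}\cap\{\dist(\cdot,V'_{i,j})<\dist(\cdot,V'_{i,1-j})\}
\]
are open, contain $V'_{i,j}$, and are disjoint for fixed $i$.

In a zero-dimensional space, one open cover by two sets already has a disjoint open shrinking. An $n$-dimensional space is a union of $n+1$ subspaces of dimension at most zero \citep[Chapter~III]{HW}.
\end{proof}

For a probability measure $\sigma$, a map $u$ into $\R^k$, and $r\ge0$, define the \emph{collision probability}
\[
c_r(\sigma,u)\defeq(\sigma\otimes\sigma)\bigl\{(x,z):|u(x)-u(z)|_\infty\le r\bigr\}.
\]
By Fubini's theorem, $c_0(\sigma,u)$ is the sum of the squared masses of the atoms of $u\push\sigma$. Also $c_r\downarrow c_0$ as $r\downarrow0$.

\begin{lemma}\label{lem:collision}
Let $\Theta$ be a metric space, $\Omega\subset\R^m$ closed, $\eta\colon\Theta\to\cP(\Omega)$ weakly continuous, and $\Phi\in\cC(\Theta\times\Omega,\R^k)$. In {\upshape(c)--(e)}, assume that $\Theta$ is compact.
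\begin{enumerate}[label={\upshape(\alph*)}]
\item The map $\theta\mapsto(\Phi_\theta)\push\eta_\theta$ is weakly continuous. If $\Phi$ is bounded, $\theta\mapsto\int\Phi_\theta\,d\eta_\theta$ is continuous.
\item For each $r\ge0$, the function $\theta\mapsto c_r(\eta_\theta,\Phi_\theta)$ is upper semicontinuous.
\item If $c_0(\eta_\theta,\Phi_\theta)<\beta$ for all $\theta$, then there is $r>0$ such that $c_r(\eta_\theta,\Phi_\theta)<\beta$ for all $\theta$.
\item Let $k=1$ and $\zeta>0$. If $\eta_\theta(\Phi_\theta=t)<\zeta^2$ for all $\theta,t$, then there is $r>0$ such that $\eta_\theta(|\Phi_\theta-t|\le r)\le\zeta$ for all $\theta,t$.
\item For each $\beta>0$, the following set is open:
\[
\cO_\beta\defeq\{\Psi\in\cC_b(\Theta\times\Omega,\R^k):c_0(\eta_\theta,\Psi_\theta)<\beta\text{ for all }\theta\}.
\]
The bounded diffuse maps form the $G_\delta$ set $\bigcap_n\cO_{2^{-n}}$.
\end{enumerate}
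\end{lemma}

\begin{proof}
If $\theta_n\to\theta$, then $\Phi_{\theta_n}\to\Phi_\theta$ uniformly on compact sets and $(\eta_{\theta_n})$ is tight. This gives (a). Part (b) follows from (a) and the Portmanteau theorem, applied to the product of the image measure with itself. For (c), the open sets $\{c_r<\beta\}$ increase to $\Theta$ as $r\downarrow0$. For (d), $c_0$ is at most the mass of the largest atom, so (c) applies with $\beta=\zeta^2$. Then use $\eta_\theta(|\Phi_\theta-t|\le r)^2\le c_{2r}(\eta_\theta,\Phi_\theta)$. For (e), apply (b) with the parameter $(\theta,\Psi)$ and use the compactness of $\Theta$.
\end{proof}

Let $\kappa_R$ be the nearest point projection onto the cube $[-R,R]^n$, in whichever dimension $n$ is relevant. For compact $L\subset\cP_p(\R^n)$, Dini's theorem gives
\begin{equation}\label{eq:trunc}
\sup_{\rho\in L}\|\id-\kappa_R\|_{L^p(\rho)}\to0\qquad\text{as }R\to\infty.
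\end{equation}
Since $\kappa_R$ is $1$-Lipschitz, it follows that the infimum defining $\cE_K(F)$ may be restricted to bounded maps $G$. We also use the joint convexity of $\sfW_p^p$. Finally, a weakly continuous family of couplings with $\sfW_p$-continuous marginals is $\sfW_p$-continuous, because its $p$-th moments are uniformly integrable along convergent sequences.

\begin{lemma}\label{lem:match}
Let $\rho,\rho'$ be probability measures on a set of diameter $\Delta$. Suppose that $\rho\ge\sum_l\rho_l$ and $\rho'\ge\sum_l\rho'_l$ for finitely many nonnegative measures, that each $\rho_l+\rho'_l$ is concentrated on a set of diameter at most $h$, and that $\sum_l\min(|\rho_l|,|\rho'_l|)\ge1-\xi$. Then $\sfW_p(\rho,\rho')\le h+\Delta\xi^{1/p}$.
\end{lemma}

\begin{proof}
Scale down the heavier of $\rho_l,\rho'_l$ until their masses agree, and couple them. Couple the remaining mass, which is at most $\xi$, arbitrarily. The total cost is at most $h^p+\Delta^p\xi$.
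\end{proof}

\section{Proofs of results in Section~\ref{sec:problem}}\label{app:obstruction}

\subsection{A coincidence lemma}

\begin{lemma}\label{lem:coincidence}
Let $X$ be a compact metric space and $Y\subset X$ a strongly infinite-dimensional compact set. Let $B\subset\R^2$ be compact, and let $M\subset\cP(B)$ be nonempty, compact, and convex. There is a continuous map $X\ni\theta\mapsto\nu_\theta\in M$ with the following property. If $Z\subset Y\times B$ is closed, $a>0$, and for every $\theta\in Y$ some $\nu\in M$ has $\nu(Z_\theta)\ge a$, then $\nu_\theta(Z_\theta)\ge a$ for some $\theta\in Y$.
\end{lemma}

\begin{proof}
Take open covers $Y=U_{i,0}\cup U_{i,1}$ for which Definition~\ref{def:wid} fails. Choose $f_i\in\cC(X,[-1,1])$ equal to $1$ on $Y\setminus U_{i,0}$ and to $-1$ on $Y\setminus U_{i,1}$. Let $(w_i)$ be dense in the closed ball of radius $1/2$ in $\cC(B,\R)$. The map $J(\nu)\defeq(2^{-i}\int w_i\,d\nu)_i$ is an affine homeomorphism of $M$ onto a compact convex subset of $\ell^2$. With $P$ the nearest point projection onto $J(M)$, put
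\[
\nu_\theta\defeq J^{-1}P\bigl((2^{-i}f_i(\theta))_i\bigr).
\]

Every continuous $\sigma\colon Y\to M$ agrees with $\theta\mapsto\nu_\theta$ somewhere. To see this, let $g_i(\theta)\defeq\int w_i\,d\sigma_\theta\in[-\frac12,\frac12]$. In $Y$, the open sets $\{f_i<g_i\}\subset U_{i,0}$ and $\{f_i>g_i\}\subset U_{i,1}$ are disjoint for each $i$, so together these sets do not cover $Y$. At an uncovered point $\theta$ we have $(2^{-i}f_i(\theta))_i=J(\sigma_\theta)$, and hence $\nu_\theta=\sigma_\theta$.

Now let $h_n\defeq(1-n\dist(\cdot,Z))_+$, so that $h_n\downarrow\mathbf 1_Z$. The open sets $\{\theta:\int h_n(\theta,\cdot)\,d\nu>a-1/n\}$, indexed by $\nu\in M$, cover $Y$. A finite partition of unity and the convexity of $M$ give a continuous $\sigma\colon Y\to M$ with $\int h_n(\theta,\cdot)\,d\sigma_\theta>a-1/n$ for all $\theta$. By the previous paragraph, the compact sets
\[
\Bigl\{\theta\in Y:\int h_n(\theta,\cdot)\,d\nu_\theta\ge a-\frac1n\Bigr\}
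\]
are nonempty. They decrease with $n$, and any point of their intersection satisfies $\nu_\theta(Z_\theta)\ge a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obstruction}}

\begin{proof}
All measures will be supported in the plane of the first two coordinates, which we identify with $\R^2$. Let $\Lambda$ be Lebesgue measure on $Q\defeq[0,1]^2$.

\step{Step 1 (Building blocks).}
For a nondegenerate closed rectangle $B=I_1\times I_2\subset Q$ and $j\in\{1,2\}$, let $M_j(B)$ be the set of $\nu\in\cP(B)$ whose $j$-th marginal is $\Unif(I_j)$. This is a compact convex set of atomless measures. If $Z\subset B$ is compact and $S$ is its projection to the $j$-th axis, then
\begin{equation}\label{eq:section}
\nu(Z)=|S|/|I_j|\qquad\text{for some }\nu\in M_j(B).
\end{equation}
Indeed, lift each $s\in S$ to the point of $Z$ over $s$ whose other coordinate is smallest, and lift $I_j\setminus S$ to an edge of $B$. The smallest coordinate is lower semicontinuous on $S$, so the lift is Borel. It pushes $\Unif(I_j)$ to the required measure.

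To obtain injective maps, choose functions $t_i\in\cC(X,[0,1])$ that separate points and pairwise disjoint squares $C_i,C_i'\subset[2,3]^2$. Put
\[
\tau_\theta\defeq\sum_{i\ge1}2^{-i}\bigl(t_i(\theta)\Unif(C_i)+(1-t_i(\theta))\Unif(C_i')\bigr).
\]
The map $\theta\mapsto\tau_\theta$ is continuous and injective, and each $\tau_\theta$ has a planar density. Each measure $\mu_\theta$ below is a fixed positive multiple of $\tau_\theta$ plus an atomless measure on $Q$ that depends continuously on $\theta$. Thus $\theta\mapsto\mu_\theta$ is an embedding.

\step{Step 2 (An atomless family that is not universal).}
Let $Y\subset X\setminus X_0$ be compact and strongly infinite-dimensional. If no $X_0$ is prescribed, take $X_0=\emptyset$ and $Y=X$. Apply Lemma~\ref{lem:coincidence} to $M\defeq\frac12M_1(Q)+\frac12M_2(Q)$. Choose $\chi\in\cC(X,[0,1])$ equal to $1$ on $Y$ and to $0$ on $X_0$, and set
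\[
\iota_1(\theta)=\mu_\theta\defeq\tfrac34\Lambda+\tfrac18\bigl(\chi(\theta)\nu_\theta+(1-\chi(\theta))\Lambda\bigr)+\tfrac18\tau_\theta.
\]
The first coordinate function is diffuse on $\iota_1(X_0)$, so that family satisfies (L).

Suppose that a continuous $G$ has error less than $1/16$ at every $\mu_\theta$. Let $u_\theta$ be the first component of $G(\mu_\theta,\cdot)$. Then $\sfW_1((u_\theta)\push\mu_\theta,\frac12(\delta_{-1}+\delta_1))<1/16$. Mass that reaches $1$ from $(-\infty,0]$, or reaches $-1$ from $[0,\infty)$, travels at least unit distance. Therefore
\begin{equation}\label{eq:signs}
\mu_\theta(u_\theta>0)>\tfrac7{16},\qquad
\mu_\theta(u_\theta<0)>\tfrac7{16},\qquad
\mu_\theta(u_\theta=0)<\tfrac1{16}.
\end{equation}
As $\mu_\theta-\frac34\Lambda$ has mass $\frac14$, both $\Lambda(u_\theta>0)$ and $\Lambda(u_\theta<0)$ exceed $\frac14$.

Let $Z_\theta\defeq\{x\in Q:u_\theta(x)=0\}$, with coordinate projections $S_1,S_2$. We claim that $|S_1|+|S_2|\ge1$. This is clear if one projection is $[0,1]$. Otherwise $Q\setminus(S_1\times S_2)$ is a union of full vertical and full horizontal segments, with at least one of each kind. It is therefore connected, and $u_\theta$ has no zero on it. So one of the two sign sets of $u_\theta$ in $Q$ lies inside $S_1\times S_2$. Then $|S_1||S_2|>\frac14$, and the claim follows.

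By \eqref{eq:section}, for every $\theta$ some $\nu\in M$ has $\nu(Z_\theta)\ge\frac12$. Lemma~\ref{lem:coincidence} gives $\theta\in Y$ with $\mu_\theta(Z_\theta)\ge\frac18\nu_\theta(Z_\theta)\ge\frac1{16}$. This contradicts \eqref{eq:signs}.

\step{Step 3 (A universal family without a diffuse function).}
By compactness and Lemma~\ref{lem:wid}, there is $\theta_*\in X$ such that every closed ball of positive radius around $\theta_*$ is strongly infinite-dimensional. Write $\varrho(\theta)\defeq\dist(\theta,\theta_*)$. A ball $\{\varrho\le R\}$ is the union of $\{\theta_*\}$ and countably many shells $\{s\le\varrho\le R\}$ with $s>0$, so one of these shells is strongly infinite-dimensional. By induction we find $0<s_n\le R_n$ with $R_{n+1}<s_n/4$ such that every $Y_n\defeq\{s_n\le\varrho\le R_n\}$ is strongly infinite-dimensional. The larger shells $Y_n'\defeq\{s_n/2\le\varrho\le2R_n\}$ are pairwise disjoint. Choose $\chi_n\in\cC(X,[0,1])$ equal to $1$ on $Y_n$ and to $0$ off $Y_n'$.

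List the pairs $(B,j)$, where $B\subset Q$ is a nondegenerate closed rectangle with rational vertices and $j\in\{1,2\}$, in a sequence $(B_n,j_n)$ in which every pair occurs infinitely often. Lemma~\ref{lem:coincidence}, applied to $Y_n$ and $M_{j_n}(B_n)$, gives maps $\theta\mapsto\nu^n_\theta$. Put
\[
\iota_2(\theta)=\mu_\theta\defeq\tfrac12\tau_\theta+\tfrac12\Lambda+\tfrac12\sum_{n\ge1}2^{-n}\chi_n(\theta)(\nu^n_\theta-\Lambda).
\]
These are probability measures. The series converges uniformly in total variation, so $\iota_2$ is weakly continuous.

Fix $N$. Choose $v\in\cC(X,[0,1])$ equal to $j_n-1$ on $Y_n'$ for each $n\le N$, and let
\[
\varphi(\mu_\theta,x)\defeq(1-v(\theta))x_1+v(\theta)x_2.
\]
The level sets of this function are null for $\Lambda$ and $\tau_\theta$. They are also null for $\chi_n(\theta)\nu_\theta^n$ when $n\le N$. Their $\mu_\theta$-mass is thus less than $2^{-N}$. The approximate level set condition holds, and Proposition~\ref{prop:als}, whose proof is independent of this appendix, gives (U).

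Suppose now that some $\varphi$ is diffuse, and write $u_\theta\defeq\varphi(\mu_\theta,\cdot)$. Since $\mu_{\theta_*}\ge\frac12\Lambda$, the function $u_{\theta_*}$ is not constant on $Q$. It therefore takes different values at two rational points of $Q$ on a common vertical or horizontal line. By symmetry, assume that they are $(s,a)$ and $(s,b)$ with $a<b$. Fix $t$ strictly between the two values. There are a nondegenerate closed rational interval $I\subset[0,1]$ and a neighborhood $U$ of $\theta_*$ such that, for $\theta\in U$, the function $u_\theta-t$ has opposite signs on $I\times\{a\}$ and $I\times\{b\}$.

Choose $n$ with $(B_n,j_n)=(I\times[a,b],1)$ and $Y_n\subset U$. For $\theta\in Y_n$, the set $Z_\theta\defeq\{x\in B_n:u_\theta(x)=t\}$ projects onto $I$. By \eqref{eq:section} and Lemma~\ref{lem:coincidence}, some $\theta\in Y_n$ has $\nu^n_\theta(Z_\theta)=1$. Then $\mu_\theta(u_\theta=t)\ge2^{-n-1}$, a contradiction. Hence (L) fails.

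\step{Step 4 (A family with a diffuse function that fails (M)).}
Apply Lemma~\ref{lem:coincidence} to $Y=X$ and $M_1(Q)$, and put $\iota_3(\theta)=\mu_\theta\defeq\frac12(\nu_\theta+\tau_\theta)$. The first coordinate function is diffuse, so (L) holds.

Choose Lipschitz functions $a,b\colon\R^d\to[0,1]$ that vanish on $[2,3]^2$ and satisfy $a(x)=x_2$ and $b(x)=1-x_2$ on $Q$. The function
\[
h(x,y)\defeq a(x)\min\bigl((y_1)_+,1\bigr)+b(x)\min\bigl((-y_1)_+,1\bigr)
\]
is Lipschitz. For $\Gamma(\mu)\defeq\mu\otimes\frac12(\delta_{-e_1}+\delta_{e_1})$, we have $\int h\,d\Gamma(\mu_\theta)=\frac14$ for every $\theta$.

Let $G$ be continuous, let $u_\theta$ be the first component of $G(\mu_\theta,\cdot)$, and set $Z_\theta\defeq\{x\in Q:h(x,G(\mu_\theta,x))=0\}$. This set meets every segment $\{s\}\times[0,1]$. It contains $(s,0)$ if $u_\theta(s,0)\ge0$, and it contains $(s,1)$ if $u_\theta(s,1)\le0$. In the remaining case $u_\theta$ has a zero on the segment, and that zero lies in $Z_\theta$. By \eqref{eq:section} and Lemma~\ref{lem:coincidence}, some $\theta$ has $\nu_\theta(Z_\theta)=1$. For this $\theta$, the integral of $h$ against $(\id,G_{\mu_\theta})\push\mu_\theta$ is zero. The error in (M) is therefore at least $1/(4\operatorname{Lip}h)$, whatever $G$ is.
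\end{proof}

\begin{remark}\label{rem:cantor}
Let $X$ be a Cantor set and let $\theta\mapsto\nu_\theta$ be a continuous surjection onto $M_1(Q)\cup M_2(Q)$. The measures $\frac12(\nu_\theta+\tau_\theta)$ form an atomless Cantor set $K$. As in Step~3, every continuous function on $Q$ has a level set with a coordinate projection of positive length. By \eqref{eq:section}, no function of $x$ alone is diffuse on $K$. Theorem~\ref{thm:generic} nevertheless applies to $K$.
\end{remark}

\section{Proofs of results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

The following lemma is the central step of the paper.

\begin{lemma}\label{lem:halving}
Let $\Theta$ be a weakly infinite-dimensional compact metric space. Let $k\le m\le2k$ and $\Omega\defeq[0,1]^m$, and let $\eta\colon\Theta\to\Pna(\Omega)$ be weakly continuous. Then the diffuse maps are dense in $\cC(\Theta\times\Omega,\R^k)$.
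\end{lemma}

\begin{proof}
In this proof, uniform norms and Lipschitz constants refer to the maximum norms on $\R^m$ and $\R^k$. For the open sets of Lemma~\ref{lem:collision}(e), we show that
\begin{equation}\label{eq:halving}
\cO_\beta\subset\overline{\cO_{\beta/2}}\qquad\text{for every }\beta>0.
\end{equation}
Since $\cO_2$ is the whole space, \eqref{eq:halving} implies that every $\cO_{2^{-n}}$ is dense. Baire's theorem then finishes the proof.

By the Stone--Weierstrass theorem, the maps that are Lipschitz in $x$, uniformly in $\theta$, are dense. As $\cO_\beta$ is open, it suffices to approximate such a map $\Phi\in\cO_\beta$. By Lemma~\ref{lem:collision}(c), every sufficiently small $\delta>0$ satisfies
\begin{equation}\label{eq:delta}
c_{2\delta}(\eta_\theta,\Phi_\theta)<\beta\qquad\text{for all }\theta\in\Theta.
\end{equation}
Fix such a $\delta$. We construct $\Psi\in\cO_{\beta/2}$ with $\|\Psi-\Phi\|\le\delta$.

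\step{Step 1 (Two perturbations at each scale).}
We recursively define numbers $r_i>0$ with $r_i\le r_{i-1}/2$, and compact sets $\mathcal D_i\subset\cC(\Omega,\R^k)$ of maps with a common Lipschitz bound for each $i$. Start with $r_0\defeq\delta$ and $\mathcal D_0\defeq\{0\}$.

Given $r_{i-1}$ and $\mathcal D_{i-1}$, let $L_i$ bound the Lipschitz constants of all maps $\Phi_\theta+g$ with $\theta\in\Theta$ and $g\in\mathcal D_{i-1}$. Choose a continuous function $s_i\colon[0,1]\to[0,r_{i-1}/2]$ made of finitely many affine pieces, each of slope $\pm(L_i+1)$. Put
\begin{align*}
h_{i,0}(x)&\defeq\bigl(s_i(x_1),\dots,s_i(x_k)\bigr),\\
h_{i,1}(x)&\defeq\bigl(s_i(x_{m-k+1}),\dots,s_i(x_m)\bigr),\\
\mathcal D_i&\defeq\{g+a\,h_{i,j}:g\in\mathcal D_{i-1},\ a\in[0,1],\ j\in\{0,1\}\}.
\end{align*}
Each element of $\mathcal D_i$ has norm at most $\sum_{l\le i}r_{l-1}/2\le\delta$. The number $r_i$ is chosen in Step~3.

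\step{Step 2 (The collision events are almost disjoint).}
Fix $\theta\in\Theta$ and $g_0,g_1\in\mathcal D_{i-1}$, and let $u_j\defeq\Phi_\theta+g_j+h_{i,j}$. We claim that
\begin{equation}\label{eq:sum}
c_0(\eta_\theta,u_0)+c_0(\eta_\theta,u_1)<\beta.
\end{equation}
The products of the intervals on which $s_i$ is affine divide $\Omega$ into finitely many closed boxes. Let $x\ne z$ lie in one box, and choose a coordinate $l$ with $|x_l-z_l|=|x-z|_\infty$. Because $m\le2k$, this coordinate appears in $h_{i,j}$ for at least one $j$. For that $j$,
\[
|u_j(x)-u_j(z)|_\infty\ge(L_i+1)|x-z|_\infty-L_i|x-z|_\infty>0.
\]
Thus $(u_0,u_1)$ is injective on each box and has finite fibers.

Let $E_j\defeq\{(x,z):u_j(x)=u_j(z)\}$. Every section of $E_0\cap E_1$ is finite and $\eta_\theta$ is atomless, so $(\eta_\theta\otimes\eta_\theta)(E_0\cap E_1)=0$. Since $\|u_j-\Phi_\theta\|\le\delta$, both $E_0$ and $E_1$ lie in $\{|\Phi_\theta(x)-\Phi_\theta(z)|_\infty\le2\delta\}$. Now \eqref{eq:delta} gives \eqref{eq:sum}.

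\step{Step 3 (A cover by two open sets).}
For $r>0$, define
\[
U_{i,j}(r)\defeq\bigl\{\theta:\ c_{2r}(\eta_\theta,\Phi_\theta+g+h_{i,j})<\beta/2\ \text{ for all }g\in\mathcal D_{i-1}\bigr\}.
\]
This set is open, by Lemma~\ref{lem:collision}(b) with parameter $(\theta,g)$ and the compactness of $\mathcal D_{i-1}$. It grows as $r$ decreases.

In \eqref{eq:sum} the maps $g_0$ and $g_1$ are chosen independently. So for each $\theta$ there is a single $j$ such that $c_0(\eta_\theta,\Phi_\theta+g+h_{i,j})<\beta/2$ for all $g\in\mathcal D_{i-1}$. Lemma~\ref{lem:collision}(c), with parameter $g$, shows that $\theta\in U_{i,j}(r)$ for some $r>0$. By compactness of $\Theta$, we can choose $r_i\in(0,r_{i-1}/2]$ with
\[
\Theta=U_{i,0}(r_i)\cup U_{i,1}(r_i).
\]
This completes the recursion.

\step{Step 4 (Combine the scales).}
Definition~\ref{def:wid} provides open sets $V_{i,j}\subset U_{i,j}(r_i)$ that cover $\Theta$ and satisfy $V_{i,0}\cap V_{i,1}=\emptyset$. For some $n$, those with $i\le n$ already cover $\Theta$. Take a subordinate partition of unity and divide it by its pointwise maximum. This gives $a_{i,j}\in\cC(\Theta,[0,1])$, vanishing off $V_{i,j}$, with $\max_{i,j}a_{i,j}\equiv1$. Set
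\[
\Psi(\theta,x)\defeq\Phi(\theta,x)+\sum_{i=1}^n\sum_{j=0}^1a_{i,j}(\theta)h_{i,j}(x).
\]
For each $\theta$ and $i$, at most one of $a_{i,0}(\theta)$ and $a_{i,1}(\theta)$ is nonzero. The $i$-th partial sum of the perturbation therefore belongs to $\mathcal D_i$. In particular, $\|\Psi-\Phi\|\le\delta$.

Fix $\theta$ and choose $(i,j)$ with $a_{i,j}(\theta)=1$. Then $\theta\in U_{i,j}(r_i)$ and
\[
\Psi_\theta=\Phi_\theta+g+h_{i,j}+w,\qquad g\in\mathcal D_{i-1},\qquad\|w\|\le\sum_{l>i}r_{l-1}/2\le r_i.
\]
Hence $c_0(\eta_\theta,\Psi_\theta)\le c_{2r_i}(\eta_\theta,\Phi_\theta+g+h_{i,j})<\beta/2$. This proves \eqref{eq:halving}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We first show, by induction on $m$, that there is a diffuse function $\psi\colon\Theta\times\R^m\to[0,1]$. After pushing forward by a continuous injection $\R^m\to[0,1]^m$, we may assume that the measures live on the cube. If $m=1$, take $\psi(\theta,x)=x$. If $m\ge2$, then $m\le2(m-1)$, so Lemma~\ref{lem:halving} gives a diffuse map $\Phi$ into $\R^{m-1}$. The measures $(\Phi_\theta)\push\eta_\theta$ are atomless and weakly continuous in $\theta$. By induction they admit a diffuse function $\psi'$, and $\psi(\theta,x)\defeq\psi'(\theta,\Phi(\theta,x))$ is diffuse for $\eta$.

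Now let $\varphi\in\cC_b(\Theta\times\R^m,\R)$ and $\delta>0$. After an affine rescaling, $\varphi$ takes values in $[0,1]$. The measures $(\varphi_\theta,\psi_\theta)\push\eta_\theta$ on $[0,1]^2$ are weakly continuous in $\theta$, and they are atomless because their second marginals are. Lemma~\ref{lem:halving} with $(m,k)=(2,1)$ gives a function $f$, diffuse for these measures, such that $|f(\theta,s,t)-s|\le\delta$ everywhere. Then $f(\theta,\varphi(\theta,x),\psi(\theta,x))$ is diffuse for $\eta$ and lies within $\delta$ of $\varphi$. The $G_\delta$ assertion is Lemma~\ref{lem:collision}(e).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:als}}\label{app:als}

We begin with a weighted, approximate version of the construction in \citet[Appendix~B.4]{FNC}.

\begin{lemma}\label{lem:allocate}
Let $K$ satisfy the approximate level set condition. Let $b\in\cC(K\times\R^d,[0,1])$ and $\alpha_1,\dots,\alpha_N\in\cC(K,[0,1])$ satisfy $\sum_i\alpha_i(\mu)=\int b_\mu\,d\mu$. For every $\zeta>0$ there are pairwise disjoint closed sets $A^1,\dots,A^N\subset K\times\R^d$ with
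\[
\int_{A^i_\mu}b_\mu\,d\mu\ge\alpha_i(\mu)-2\zeta\qquad\text{for all }\mu\text{ and }i.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:collision}(d), there are $\varphi$ and $r>0$ with $\mu(|\varphi_\mu-t|\le r)\le\zeta$ for all $\mu$ and $t$. Let $\vartheta$ be continuous and nondecreasing, equal to $0$ on $(-\infty,-r]$ and to $1$ on $[0,\infty)$. The function
\[
H(\mu,x)\defeq\int\vartheta\bigl(\varphi(\mu,x)-\varphi(\mu,z)\bigr)\,b(\mu,z)\,\mu(dz)
\]
is continuous by Lemma~\ref{lem:collision}(a). With $s_i\defeq\alpha_1+\dots+\alpha_i$ and $s_0\defeq0$, the sets
\[
A^i\defeq\{(\mu,x):s_{i-1}(\mu)\le H(\mu,x)\le s_i(\mu)-\zeta\}
\]
are closed and pairwise disjoint.

Fix $\mu$. Put $\sigma\defeq(\varphi_\mu)\push(b_\mu\mu)$ and $f(t)\defeq\int\vartheta(t-s)\,\sigma(ds)$, so that $H_\mu=f\circ\varphi_\mu$. The function $f$ is continuous and nondecreasing, has limits $0$ and $s_N(\mu)$ at $-\infty$ and $+\infty$, and satisfies
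\[
\sigma((-\infty,t])\le f(t)\le\sigma((-\infty,t])+\zeta.
\]
The first inequality gives $\sigma(f<a)\le a$ for $a\ge0$. The second gives $\sigma(f\le a')\ge a'-\zeta$ for $a'<s_N(\mu)$: this is trivial if $a'\le0$, and otherwise we choose $t$ with $f(t)=a'$. Taking $a=s_{i-1}(\mu)$ and $a'=s_i(\mu)-\zeta$, we obtain $\sigma(a\le f\le a')\ge\alpha_i(\mu)-2\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:als}]
Assume the approximate level set condition, and fix $F$ and $R,h,\zeta>0$. Take a continuous partition of unity $\psi_1,\dots,\psi_N$ on $[-R,R]^{d'}$ whose supports have diameter at most $h$, and points $y_i\in\operatorname{supp}\psi_i$. Let $F^R(\mu)\defeq(\kappa_R)\push F(\mu)$. Apply Lemma~\ref{lem:allocate} with $b\equiv1$ and $\alpha_i(\mu)\defeq\int\psi_i\,dF^R(\mu)$. Tietze's theorem gives a continuous $G\colon K\times\R^d\to[-R,R]^{d'}$ equal to $y_i$ on $A^i$. Lemma~\ref{lem:match}, with $\rho_i=\mu(A^i_\mu)\delta_{y_i}$ and $\rho_i'=\psi_iF^R(\mu)$, yields
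\[
\sfW_p\bigl((G_\mu)\push\mu,F(\mu)\bigr)\le\|\id-\kappa_R\|_{L^p(F(\mu))}+h+2R\sqrt{d'}\,(2N\zeta)^{1/p}.
\]
Choose $R$ by \eqref{eq:trunc}, then $h$, and then $\zeta$. This proves (U).

Conversely, assume (U). Approximate the constant operator $F\equiv\frac1N\sum_{i=1}^N\delta_{2ie_1}$ with error less than $1/N$, and let $\varphi$ be the first component of the model. For any $t\in\R$, at most one of the numbers $2i$ lies at distance less than $1$ from $t$. At least $\mu(\varphi_\mu=t)-1/N$ units of mass must therefore travel distance at least $1$. Since $\sfW_1\le\sfW_p$, we get $\mu(\varphi_\mu=t)<2/N$ for all $\mu$ and $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}\label{app:coupling}

\begin{proof}
Suppose first that the diffuse functions are dense. Fix $\Gamma$ as in (M) and parameters $R,h,\xi,\zeta>0$. Let $\psi_i$ and $y_i$, $i\le N$, be as in the preceding proof.

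\step{Step 1 (Small cells with thin walls).}
Choose diffuse functions $\varphi^1,\dots,\varphi^d$ such that $\Phi\defeq(\varphi^1,\dots,\varphi^d)$ satisfies $|\Phi(\mu,x)-\kappa_R(x)|_\infty\le h$ everywhere. Only finitely many points of $h\mathbb Z$ lie within distance $h$ of the range of some $\varphi^l$. Lemma~\ref{lem:collision}(d) thus gives $r\in(0,h/2)$ with
\[
\mu\bigl(\dist(\varphi^l_\mu,h\mathbb Z)\le r\text{ for some }l\bigr)\le\xi\qquad\text{for all }\mu\in K.
\]
Let $C_1,\dots,C_n$ be the open cubes of the grid $h\mathbb Z^d$ that meet the range of $\Phi$. Define
\[
b^j\defeq\min\bigl(1,\ r^{-1}\dist(\Phi,\R^d\setminus C_j)\bigr),\qquad D^j\defeq\{b^j=1\}.
\]
The sets $\{b^j>0\}$ are pairwise disjoint, the sets $D^j$ are closed, and
\begin{equation}\label{eq:walls}
\sum_j\mu(D^j_\mu)\ge1-\xi,\qquad\sum_j\mu(0<b^j_\mu<1)\le\xi.
\end{equation}
On $\{b^j>0\}$, the point $\kappa_R(x)$ stays in a fixed cube of side $3h$.

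\step{Step 2 (Distribute the mass of each cell).}
The functions
\[
\alpha_{ji}(\mu)\defeq\int b^j(\mu,x)\,\psi_i(\kappa_R(y))\,\Gamma(\mu)(dx,dy)
\]
are continuous, and $\sum_i\alpha_{ji}(\mu)=\int b^j_\mu\,d\mu$. For each $j$, Lemma~\ref{lem:allocate} with weight $b^j$ gives closed sets $A^{j1},\dots,A^{jN}$. The closed sets $A^{ji}\cap D^j$ are pairwise disjoint over all pairs $(j,i)$. By Tietze's theorem, there is a continuous $G\colon K\times\R^d\to[-R,R]^{d'}$ equal to $y_i$ on each $A^{ji}\cap D^j$.

\step{Step 3 (Estimate the error).}
Fix $\mu$, and let $\rho\defeq(\kappa_R,G_\mu)\push\mu$ and $\rho'\defeq(\kappa_R)\push\Gamma(\mu)$. Let $\rho_{ji}$ be the image under $(\kappa_R,G_\mu)$ of the restriction of $\mu$ to $A^{ji}_\mu\cap D^j_\mu$. Let $\rho'_{ji}$ be the image under $\kappa_R$ of $b^j(\mu,x)\psi_i(\kappa_R(y))\,\Gamma(\mu)(dx,dy)$. Then $\rho\ge\sum\rho_{ji}$ and $\rho'\ge\sum\rho'_{ji}$. Each $\rho_{ji}+\rho'_{ji}$ is concentrated on a set of diameter at most $(3\sqrt d+1)h$. The masses satisfy
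\[
|\rho'_{ji}|=\alpha_{ji}(\mu),\qquad
|\rho_{ji}|\ge\alpha_{ji}(\mu)-2\zeta-\mu\bigl(A^{ji}_\mu\cap\{0<b^j_\mu<1\}\bigr).
\]
By \eqref{eq:walls}, $\sum_{j,i}\min(|\rho_{ji}|,|\rho'_{ji}|)\ge1-2\xi-2nN\zeta$. Lemma~\ref{lem:match} and the triangle inequality give
\begin{align*}
\sfW_p\bigl((\id,G_\mu)\push\mu,\Gamma(\mu)\bigr)
&\le2\|\id-\kappa_R\|_{L^p(\Gamma(\mu))}+(3\sqrt d+1)h\\
&\qquad+2R\sqrt{d+d'}\,(2\xi+2nN\zeta)^{1/p}.
\end{align*}
The numbers $n$ and $N$ do not depend on $\zeta$. Choosing $R,h,\xi,\zeta$ in this order proves (M).

\step{Step 4 (The converse).}
Assume (M), and fix $\varphi\in\cC_b(K\times\R^d,\R)$ and $\delta,\beta>0$. Let $\Gamma(\mu)$ be the product of $\mu$ with the uniform law on the segment $[0,\delta]e_1$. Put
\[
\widehat\varphi_\mu(x,y)\defeq\varphi(\mu,x)+\min\bigl((y_1)_+,\delta\bigr).
\]
By Lemma~\ref{lem:collision}(b), the function $(\mu,\gamma)\mapsto c_0(\gamma,\widehat\varphi_\mu)$ is upper semicontinuous on $K\times\cP_p(\R^{d+d'})$. It vanishes on the compact graph of $\Gamma$, because convolution with $\Unif[0,\delta]$ removes atoms. Hence there is $\ep>0$ such that it is less than $\beta$ whenever $\sfW_p(\gamma,\Gamma(\mu))<\ep$. For $G$ given by (M) with this $\ep$, the function $(\mu,x)\mapsto\widehat\varphi_\mu(x,G(\mu,x))$ belongs to $\cO_\beta$ and lies within $\delta$ of $\varphi$. So each $\cO_\beta$ is dense, and Baire's theorem shows that the diffuse functions are dense.
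\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $K$ is weakly infinite-dimensional, Theorem~\ref{thm:generic} and Proposition~\ref{prop:coupling} give (N)$\Rightarrow$(M). Together with \eqref{eq:chain}, this proves (a).

For (b), write $K_*\defeq\core(K)$. Restriction gives $\cE_{K_*}(F)\le\cE_K(F)$. If $K_*$ is empty, then $K$ is atomless and weakly infinite-dimensional, and both sides vanish by (a). Assume that $K_*\ne\emptyset$, and fix $e>\cE_{K_*}(F)$.

\step{Step 1 (Extend a model from the core).}
Choose a bounded continuous model on $K_*\times\R^d$ with uniform error less than $e$. Extend it to a bounded continuous map on $K\times\R^d$ by Tietze's theorem, and mollify it in $x$. The mollified maps are uniformly bounded and converge uniformly on compact sets. Since $K$ is tight, they converge in $L^p(\mu)$ uniformly in $\mu\in K$. We obtain $G^0\in\cC_b(K\times\R^d,\R^{d'})$ that is $\ell$-Lipschitz in $x$ for some $\ell$ and still has error less than $e$ on $K_*$.

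The error of $G^0$ is a continuous function of $\mu$, by Lemma~\ref{lem:collision}(a) and boundedness. With $\varrho(\mu)\defeq\dist(\mu,K_*)$, there is therefore $s>0$ such that
\begin{equation}\label{eq:near}
\sfW_p\bigl((G^0_\mu)\push\mu,F(\mu)\bigr)<e\qquad\text{whenever }\varrho(\mu)\le3s.
\end{equation}

\step{Step 2 (Interpolate couplings).}
Choose $\lambda,\chi\in\cC(K,[0,1])$ with
\[
\lambda=0\text{ on }\{\varrho\le s\},\quad\lambda=1\text{ on }\{\varrho\ge2s\},\quad
\chi=0\text{ on }\{\varrho\le2s\},\quad\chi=1\text{ on }\{\varrho\ge3s\}.
\]
The compact family $L\defeq\{\varrho\ge s\}$ misses the core, so it satisfies (M) by (a). The couplings
\[
\Gamma(\mu)\defeq(1-\chi(\mu))\,(\id,G^0_\mu)\push\mu+\chi(\mu)\,\mu\otimes F(\mu)
\]
are $\sfW_p$-continuous in $\mu$ and have first marginal $\mu$. Given $\delta>0$, choose $G^1\in\cC_b(L\times\R^d,\R^{d'})$ with
\begin{equation}\label{eq:G1}
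\sfW_p\bigl((\id,G^1_\mu)\push\mu,\Gamma(\mu)\bigr)<\delta\qquad\text{for all }\mu\in L.
\end{equation}
Define $G\defeq(1-\lambda)G^0+\lambda G^1$ over $L$, and $G\defeq G^0$ over $\{\varrho\le s\}$. The two definitions agree where these closed sets meet, so $G$ is continuous.

\step{Step 3 (Estimate the error in three regions).}
If $\varrho(\mu)\le s$, the error is less than $e$ by \eqref{eq:near}.

If $s\le\varrho(\mu)\le2s$, then $\chi(\mu)=0$. The function $(x,y)\mapsto|y-G^0(\mu,x)|$ is $(1+\ell)$-Lipschitz and vanishes $\Gamma(\mu)$-almost everywhere. By \eqref{eq:G1},
\[
\|G_\mu-G^0_\mu\|_{L^p(\mu)}\le\|G^1_\mu-G^0_\mu\|_{L^p(\mu)}\le(1+\ell)\delta.
\]
The error is thus less than $e+(1+\ell)\delta$.

If $\varrho(\mu)\ge2s$, then $G_\mu=G^1_\mu$. Taking second marginals in \eqref{eq:G1} shows that $(G_\mu)\push\mu$ lies within $\delta$ of
\[
(1-\chi(\mu))(G^0_\mu)\push\mu+\chi(\mu)F(\mu).
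\]
This mixture equals $F(\mu)$ if $\varrho(\mu)\ge3s$. Otherwise it lies within $e$ of $F(\mu)$, by \eqref{eq:near} and the convexity of $\sfW_p^p$.

Hence $\cE_K(F)\le e+(1+\ell)\delta$. Letting $\delta\downarrow0$ and then $e\downarrow\cE_{K_*}(F)$ proves (b).

\medskip
For (c), suppose that $K_*$ satisfies the approximate level set condition. Proposition~\ref{prop:als} and (b) give $\cE_K(F)=0$ for every $F$. Conversely, if $K$ is universal, Proposition~\ref{prop:als} shows that the condition holds on $K$, and hence on $K_*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:noncompact}}\label{app:noncompact}

\begin{proof}
Write $K=\bigcup_nK_n$ as in the statement. By Theorem~\ref{thm:generic} and the norm-preserving form of Tietze's theorem, the functions in $\cC_b(K\times\R^d,\R)$ that are diffuse over $K_n$ form a dense $G_\delta$ set. Baire's theorem gives a function $\varphi$ that is diffuse over all of $K$.

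Put $H(\mu,x)\defeq\mu(\varphi_\mu\le\varphi(\mu,x))$. Weak convergence to an atomless law on $\R$ implies uniform convergence of distribution functions, so $H$ is continuous. Moreover $(H_\mu)\push\mu=\Unif[0,1]$.

The laws $q\push\Unif[0,1]$, with $q\in\cC(\R,\R^{d'})$ vanishing outside $(0,1)$, are dense in $\cP_p(\R^{d'})$. Indeed, finitely supported measures are laws of step functions, and these can be approximated in $L^p$. Since $K$ is separable and metric, there are a locally finite continuous partition of unity $(a_i)_{i\ge1}$ on $K$ and such functions $q_i$ with
\[
\sfW_p\bigl((q_i)\push\Unif[0,1],F(\mu)\bigr)\le\ep/3\qquad\text{whenever }a_i(\mu)>0.
\]
Let $s_i\defeq a_1+\dots+a_i$ and $s_0\defeq0$. Choose $t_i>0$ with $\sum_it_i\sup|q_i|^p\le(\ep/3)^p$, and define
\[
G(\mu,x)\defeq\sum_{i:\,a_i(\mu)>0}\min\Bigl(1,\frac{a_i(\mu)}{t_i}\Bigr)\,
q_i\Bigl(\frac{H(\mu,x)-s_{i-1}(\mu)}{a_i(\mu)}\Bigr).
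\]
The sum is locally finite, and the $i$-th term tends to zero uniformly as $a_i(\mu)\to0$. So $G$ is continuous.

Without the factors $\min(1,a_i/t_i)$, the output law would be $\sum_ia_i(\mu)(q_i)\push\Unif[0,1]$, which lies within $\ep/3$ of $F(\mu)$ by convexity. The terms of the sum live on disjoint sets of $\mu$-mass $a_i(\mu)$, and the $i$-th factor differs from $1$ only when $a_i(\mu)<t_i$. The factors therefore change the map by at most $\ep/3$ in $L^p(\mu)$. The total error is at most $2\ep/3$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:transformers}}\label{app:transformers}

We use two known results.
\begin{enumerate}[label={(F\arabic*)},leftmargin=3em]
\item If $K$ is a compact family, $G\in\cC_b(K\times\R^d,\R^{d'})$, and $\ep>0$, then some $\sfT\in\mathcal T$ satisfies $\sup_{\mu\in K}\|\sfT_\mu-G_\mu\|_{L^p(\mu)}<\ep$. This estimate is established in \citet[Appendix~C.1]{FNC}, on the basis of \citet[Theorem~1]{FdHP}. That argument uses the level set condition only to produce $G$. The transformer it constructs first maps all tokens into a cube, so it is everywhere defined, bounded, and continuous.

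\item Let $\mu_t,\nu_t\in\cP(\R^d)$ depend weakly continuously on a parameter $t$ in a metric space, and let $|x|^p$ be uniformly integrable with respect to these measures. For every $\delta>0$ there are couplings $\gamma_t$ of $\mu_t$ and $\nu_t$, weakly continuous in $t$, with $\int|x-y|^p\,d\gamma_t\le\sfW_p^p(\mu_t,\nu_t)+\delta$. This is a special case of a theorem of \citet{BP}, restated as Theorem~2.1 in \citet{Popova}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:transformer}]
Members of $\mathcal T$ are continuous, so the infimum is at least $\cE_K(F)$. The reverse inequality follows from (F1), because bounded maps suffice in the definition of $\cE_K(F)$. Parts (b) and (c) of Theorem~\ref{thm:main} now give the first two assertions. The last follows from Theorem~\ref{thm:main}(a), from (F1), and from
\[
\sfW_p\bigl((\id,\sfT_\mu)\push\mu,(\id,G_\mu)\push\mu\bigr)\le\|\sfT_\mu-G_\mu\|_{L^p(\mu)}.\qedhere
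\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ot}]
The compact families $K$ and $F(K)$ have uniformly integrable $p$-th moments. By (F2), there are weakly continuous couplings $\Gamma(\mu)$ of $\mu$ and $F(\mu)$ with
\[
\|y-x\|_{L^p(\Gamma(\mu))}\le\sfW_p(\mu,F(\mu))+\ep/3.
\]
They are $\sfW_p$-continuous because their marginals are. Theorem~\ref{thm:transformer} gives $\sfT\in\mathcal T$ with $\sfW_p((\id,\sfT_\mu)\push\mu,\Gamma(\mu))<\ep/3$ for all $\mu\in K$. Taking second marginals proves the first inequality. The second follows because $(x,y)\mapsto|y-x|$ is $\sqrt2$-Lipschitz and $(1+\sqrt2)/3<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
Theorem~\ref{thm:generic} with $\Theta=K$ gives a function $\varphi$ that is diffuse for the measures $\eta(\mu)$. By Lemma~\ref{lem:collision}(d),
\[
\lim_{r\downarrow0}\ \sup_{\mu\in K}\ \sup_{t\in\R}\ \eta(\mu)\bigl(|\varphi_\mu-t|\le r\bigr)=0.
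\]
Corollary~4.6 of \citet{FNC} states that, for compact $K$ and continuous $\eta$, this condition implies the asserted approximation.
\end{proof}

\end{document}
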